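\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\inp}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Maximizing the Distance to Unsafe Sets:\\ A Sharp Computability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex optimization can bound, to any accuracy, the distance between the trajectories of a polynomial system and an unsafe set. This work studies the corresponding design problem, in which a controller must maximize its clearance while reaching a terminal set by a deadline. No algorithm can approximate the optimal clearance of continuous controllers. This holds already for a unit-speed point robot in three dimensions that starts in a disc and must avoid finitely many parallel segments. For controllers that choose among $k$ continuous modes, and initial sets of dimension $m\geq 2$, the optimal clearance is computable if and only if $k\geq (m+3)/2$. Below this threshold, no hierarchy of effectively solvable relaxations converges to the optimum.
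\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller solves a reach-avoid task if it steers every point of an initial set $X_0$ into a terminal set $X_T$ at time $T$, without touching an unsafe set $X_u$. A trajectory $\gamma$ of the system $\dot x=f(t,x,u)$, $u\in U$, may be scored by its clearance,
\begin{equation}
\label{eq:J}
J(\gamma)=\min\Big\{\min_{t\in[0,T]}\dist(\gamma(t),X_u),\ \dist(\gamma(T),\R^n\setminus X_T)\Big\}.
\end{equation}
Write $\gamma_{x}$ for the closed-loop trajectory starting at $x$. `Distance maximization' is the task of finding
\begin{equation}
\label{eq:Q}
Q=\sup_{\text{controller}}\ \inf_{x\in X_0} J(\gamma_{x}).
\end{equation}

Miller and Sznaier \cite{miller} solved the analysis problem. For fixed polynomial dynamics, their semidefinite programs give bounds that converge to the distance of closest approach. They left as future work the design of controllers that maximize this distance and reach a terminal set in a given time. A similar hierarchy might be expected for \eqref{eq:Q}, since the sets are compact, the horizon is finite, and $J$ is Lipschitz.

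This paper shows that no such hierarchy exists for continuous controllers, and determines exactly how many continuous modes are needed for \eqref{eq:Q} to become computable.

Earlier approaches to safe design include Hamilton-Jacobi equations \cite{margellos} and occupation measures \cite{majumdar, millerpeak}. Their value functions optimize each initial condition separately, with no continuity requirement on the controller. Bounded-time verification is decidable up to any tolerance \cite{gao}. Reach-avoid problems can be undecidable when the horizon is unbounded, through simulation of counter machines \cite{krishna}. Shortest paths among polyhedra in $\R^3$ are NP-hard to find \cite{canny}, but are computable.

Topological obstructions to continuous safe feedback and to control barrier functions appear in \cite{kvalheim, desa}. Counting the continuous rules of a motion planner is the subject of Farber's topological complexity \cite{farber} and its shortest-path variant \cite{recio}. The use of joins for such counts is due to Schwarz \cite{schwarz}. The threshold found here builds on algorithmic homotopy theory \cite{cadek, filakovsky}, which Franek and Kr\v{c}\'al \cite{franek} used to obtain a threshold for robust solvability of equations. The three-dimensional result needs a different mechanism, because its free space is simply connected and its initial set is convex. It uses the deadline to realize equations in a free group, of a kind shown to be undecidable in \cite{ciobanu} following \cite{buchi}.

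The results of this paper are:
\begin{itemize}
\item Undecidability of continuous reach-avoid design, with a positive gap, for a point robot in $\R^3$
\item An algorithm for distance maximization with $k$ modes when $\dim X_0\leq\max\{1,2k-3\}$
\item A proof that this range cannot be enlarged for any $k$
\item Consequences for the degree of polynomial feedback laws and for control barrier functions
\end{itemize}

Section \ref{sec:prelim} collects tools from topology and group theory. Section \ref{sec:program} states the problem and the main theorems. Section \ref{sec:finite} gives the algorithm. Section \ref{sec:robot} treats the point robot, and Section \ref{sec:modes} proves undecidability with several modes. Section \ref{sec:ext} covers polynomial feedback and barrier functions, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:carried} proves the topological lemma behind the algorithm.

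\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $S^\eta$ is the closed $\eta$-neighborhood of a set $S$. Simplicial complexes are finite and are identified with their geometric realizations. Simplices are closed. Semialgebraic sets are described by polynomials with rational coefficients. A compact semialgebraic set can be triangulated by an algorithm, compatibly with any rational grid and hence with arbitrarily small simplices \cite{basu}.

\subsection{Joins and Carried Maps}

The $k$-fold join $L^{*k}$ of a complex $L$ consists of the formal ordered sums $\sum_{i=1}^k\lambda_i y_i$ with $y_i\in L$, $\lambda_i\geq0$ and $\sum_i\lambda_i=1$. The point $y_i$ is disregarded when $\lambda_i=0$.

A \emph{carrier} assigns a subcomplex $L_\sigma\subseteq L$ to each simplex $\sigma$ of a complex $K$, with $L_\tau\subseteq L_\sigma$ whenever $\tau\subseteq\sigma$. A continuous map $\Phi:K\to L^{*k}$ is \emph{carried} if $\Phi(\sigma)\subseteq L_\sigma^{*k}$ for all $\sigma$.

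\begin{lem}
\label{lem:carried}
Let $\dim K\leq m$.
\begin{enumerate}
\item[(a)] If $k\geq m+1$, a carried map exists if and only if every $L_\sigma$ is nonempty.
\item[(b)] If $m\leq\max\{1,2k-3\}$, the existence of a carried map is decidable.
\end{enumerate}
\end{lem}
\begin{proof}
Appendix \ref{app:carried} proves (a) and deduces (b) from a theorem of \cite{filakovsky}.
\end{proof}

\begin{theorem}[{\cite[Theorem 1.1(a) and its proof]{cadek}}]
\label{thm:cadek}
Fix $l\geq2$. Let $Z=S^l$ for even $l$ and $Z=S^l\vee S^l$ for odd $l$. Given complexes $A\subseteq W$ with $\dim W=2l$ and a simplicial map $A\to Z$, it is undecidable whether the map extends continuously to $W$.
\end{theorem}

\subsection{Equations in a Free Group}

Let $\F$ be the free group on $\p,\q$, and let $\alpha,\beta:\F\to\mathbb{Z}$ be the exponent sums of $\p$ and $\q$. A \emph{group system} in unknowns $g_1,g_2,\ldots\in\F$ consists of the equation $g_1=(\p\q)^{-1}$ and finitely many constraints of the forms
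\begin{equation}
\label{eq:system}
g_ig_j=g_jg_i,\qquad \textstyle\sum_j c_j\alpha(g_j)=0,\qquad \sum_j c_j\beta(g_j)=0\qquad (c_j\in\mathbb{Z}).
\end{equation}
The encoding of multiplication below follows \cite{buchi, ciobanu}.

\begin{lem}
\label{lem:group}
A Diophantine equation can be converted by an algorithm into a group system, preserving solvability. A group system can in turn be converted into a system
\begin{equation}
\label{eq:ordered}
\phi_{1e}(g_1)\,\phi_{2e}(g_2)\cdots\phi_{se}(g_s)\,\p\q=1,\qquad e=1,\ldots,N,
\end{equation}
where each endomorphism $\phi_{je}$ sends each of $\p,\q$ to itself or to $1$. Solvability of both kinds of system is therefore undecidable.
\end{lem}
\begin{proof}
Split the Diophantine equation into linear equations and products $\nu=\nu'\nu''$. Represent each integer unknown as $\alpha$ of a group unknown. Constants are available because $\alpha(g_1)=\beta(g_1)=-1$. For a product, introduce $y,y',y''$ with
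\[
y''g_1=g_1y'',\quad yy'=y'y,\quad \alpha(y)=\nu,\quad \alpha(y')=\nu',\quad \alpha(y'')=\nu'',\quad \beta(y')=1,\quad \beta(y)=\beta(y'').
\]
Commuting elements of $\F$ are powers of a common element, so their vectors $(\alpha,\beta)$ are linearly dependent. This gives $\beta(y'')=\nu''$ and then $\nu=\nu'\nu''$. Conversely, if $\nu=\nu'\nu''$, take $y''=(\p\q)^{\nu''}$, $y'=\p^{\nu'}\q$ and $y=(y')^{\nu''}$.

Each constraint in \eqref{eq:system} says that a product of terms $\phi(g_i^{\pm1})$ equals $1$. Replace the arguments $g_i^{\pm1}$, from left to right, by new unknowns of increasing index. Tie these to the old unknowns by equations $g_ig_j=1$ with $i<j$, using one equation for an inverse and two for a copy. Add a last unknown $g_s$ with $g_s\p\q=1$, and multiply each constant-free equation on the right by $g_s\p\q$. Together with $g_1\p\q=1$, this is a system \eqref{eq:ordered}. Undecidability follows from Hilbert's tenth problem \cite{matiyasevich}.
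\end{proof}

\section{Distance Maximization Program}
\label{sec:program}

A \emph{plan} on a closed set $A\subseteq X_0$ is a continuous map $A\to C([0,T],\R^n)$, $x\mapsto\gamma_x$, such that $\gamma_x$ is a trajectory from $x$ under a measurable control with values in $U$. Every locally Lipschitz feedback law produces a plan, whether it is static, time-varying or dynamic.

A \emph{$k$-mode controller} is a cover of $X_0$ by $k$ closed sets with a plan on each. The mode is thus selected once, from the initial state. Let $Q_k$ be the value of \eqref{eq:Q} over $k$-mode controllers, where the infimum runs over all trajectories of all $k$ plans. Then
\[
Q_1\leq Q_2\leq\cdots\leq Q_\infty:=\inf_{x\in X_0}\ \sup_{\gamma(0)=x}J(\gamma).
\]

\begin{problem}[Distance Maximization]
\label{prob:main}
Given an instance $(f,U,T,X_0,X_u,X_T)$ with $\dim X_0\leq m$ and a rational $\eps>0$, find a rational number within $\eps$ of $Q_k$.
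\end{problem}

\subsection{Assumptions}

Instances are required to satisfy:
\begin{enumerate}
\item[A1] The sets $X_0,X_u,X_T,U$ are compact and semialgebraic, $X_0$ and $U$ are nonempty, $U$ is convex, and $T$ is rational.
\item[A2] The map $f(t,x,u)$ is polynomial with rational coefficients and is affine in $u$.
\item[A3] A ball $X$ containing all trajectories from $X_0$ in times $[0,T]$ is supplied with the instance.
\end{enumerate}
The \emph{point robot} in $\R^n$ is the system $\dot x=u$, $|u|\leq1$.

\subsection{Main Results}

\begin{theorem}
\label{thm:robot}
An algorithm converts any Diophantine equation into a rational $\eps>0$ and an instance for the point robot in $\R^3$, with the following properties. The set $X_0$ is a horizontal disc, $X_u$ is a finite union of vertical segments, $X_T$ is a finite union of cubes, and $Q_\infty\geq\eps$. Moreover:
\begin{enumerate}
\item[(a)] If the equation is solvable, then $Q_1\geq\eps$.
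\item[(b)] Otherwise, every plan on $X_0$ that ends in $X_T^\eps$ has a trajectory meeting $X_u$. In particular, $Q_1=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:threshold}
Fix $k\geq1$ and $m\geq0$. Problem \ref{prob:main} is solvable by an algorithm under A1--A3 if and only if
\begin{equation}
\label{eq:range}
m\leq\max\{1,\,2k-3\}.
\end{equation}
In this range, an $\eps$-optimal $k$-mode controller can also be computed. Outside it, the problem is unsolvable already for the point robot in a dimension that depends only on $k$. Finally, $Q_k=Q_\infty$ whenever $k\geq m+1$.
\end{theorem}

Theorem \ref{thm:robot} is proved in Section \ref{sec:robot}, and it gives the negative part of Theorem \ref{thm:threshold} for $k=1$. Sections \ref{sec:finite} and \ref{sec:modes} prove the remaining parts.

\begin{remark}
Theorem \ref{thm:robot} also applies when $\gamma(T)\in X_T$ is a hard constraint and only the distance to $X_u$ is maximized, as proposed in \cite{miller}. That value is at least $\eps$ in case (a) and is $0$ in case (b).
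\end{remark}

\section{Finite-Dimensional Programs}
\label{sec:finite}

This section reduces Problem \ref{prob:main} to the existence of carried maps.

\begin{lem}
\label{lem:discrete}
Given an instance and rationals $r$ and $\eps>0$, one can compute a triangulation $K$ of $X_0$ and a carrier $(L_\sigma)$ such that, for every $k$:
\begin{enumerate}
\item[(a)] A carried map yields a $k$-mode controller with clearance at least $r-\eps$.
\item[(b)] If $Q_k>r+\eps$, a carried map exists.
\item[(c)] If $Q_\infty>r+\eps$, every $L_\sigma$ is nonempty.
\end{enumerate}
\end{lem}
\begin{proof}
Identify $U^M$ with the controls that are constant on $M$ equal subintervals of $[0,T]$. For a plan on $A$ and $\eta>0$, let
\[
S(x)=\Big\{u\in U^M:\ \max_{t}\Big|\gamma_x(t)-x-\int_0^tf(t',\gamma_x(t'),u(t'))\,dt'\Big|<\eta\Big\}.
\]
The set $S(x)$ is convex by A2, and the condition $u\in S(x)$ is open in $x$. Average the control of $\gamma_x$ over each subinterval. The coefficient of $u$ in $f$ is Lipschitz in time along $\gamma_x$, so the averaged control has residual $O(1/M)$, with a constant computable from A1--A3. Hence all $S(x)$ are nonempty for large $M$, and a partition of unity gives a continuous selection $A\to U^M$. By Gr\"onwall's inequality, the selected trajectories are within $O(\eta)$ of $\gamma_x$. Fix $\eta$ and $M$, independently of the plan, so that this error is at most $\eps/2$.

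Let $J(x,u)$ be the clearance from $x\in X_0$ under $u\in U^M$. It can be evaluated to any accuracy and has a computable Lipschitz constant. We can therefore compute triangulations $K$ of $X_0$ and $L$ of $U^M$, and rationals $\hat J(v,\omega)$ indexed by pairs of vertices, such that
\begin{equation}
\label{eq:mesh}
|J(x,u)-\hat J(v,\omega)|\leq\eps/2
\end{equation}
whenever $x,v$ share a simplex and $u,\omega$ share a simplex. Let $L_\sigma$ be the full subcomplex on the vertices $\omega$ that satisfy $\hat J(v,\omega)\geq r$ for some vertex $v$ of $\sigma$.

(a) Let $\Phi=\sum_i\lambda_i\Phi_i$ be carried. The closed sets $\{\lambda_i\geq1/k\}$ cover $X_0$. On the $i$th set, $\Phi_i$ is continuous and $J(x,\Phi_i(x))\geq r-\eps/2$ by \eqref{eq:mesh}.

(b) The first paragraph gives a closed cover $(A_i)$ and continuous maps $\Phi_i:A_i\to U^M$ with $J(x,\Phi_i(x))>r+\eps/2$. Since $U^M$ is convex, each $\Phi_i$ extends to an open neighborhood on which this inequality persists. For a subordinate partition of unity $(\lambda_i)$, the map $\sum_i\lambda_i\Phi_i$ is carried by \eqref{eq:mesh}.

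(c) Apply the first paragraph with $A$ equal to a single vertex of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}, positive part]
Assume \eqref{eq:range}. Use Lemma \ref{lem:carried}(b) to test the levels $r=0,\eps,2\eps,\ldots$ until $r$ exceeds the diameter of $X_T$. Let $r^*$ be the largest level with a carried map, or $0$ if there is none. Lemma \ref{lem:discrete} gives $r^*-\eps\leq Q_k\leq r^*+2\eps$.

A simplicial approximation of a carried map is carried. A carried map that exists can thus be found by searching the barycentric subdivisions of $K$, and Lemma \ref{lem:discrete}(a) turns it into a $3\eps$-optimal controller. If no level is accepted, any controller is $2\eps$-optimal. The identity $Q_k=Q_\infty$ for $k\geq m+1$ follows from Lemma \ref{lem:carried}(a) and Lemma \ref{lem:discrete}(a),(c).
\end{proof}

\begin{remark}
The same search produces lower bounds converging to $Q_k$ for all $k$ and $m$. Outside the range \eqref{eq:range}, Theorem \ref{thm:threshold} therefore rules out any algorithm whose upper bounds converge to $Q_k$. This includes every effectively generated hierarchy of semidefinite relaxations.
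\end{remark}

\section{The Point Robot in Three Dimensions}
\label{sec:robot}

This section proves Theorem \ref{thm:robot}, starting from a system \eqref{eq:ordered}. Trajectories from the rim of the initial disc will have almost no time to spare, so they must be nearly straight. Near $s$ special points of the rim, their endpoints can tour a figure eight in the target, and the tours encode $g_1,\ldots,g_s$. Each equation is checked by one pair of vertical segments. Trajectories from a suitable interior point have enough time to pass the different pairs independently.

\subsection{Construction}

\paragraph{Planar pattern.}
Choose distinct rational \emph{marked points} $p_1,\ldots,p_N$ in the rectangle $(-1,0)\times(-4,-2)$ and $q_1,\ldots,q_N$ in $(0,1)\times(-4,-2)$. For each $j$, draw two simple closed rational polygons through $(0,-3)$ that miss the marked points and otherwise lie in the left and right rectangle respectively. The left polygon encloses $p_e$ exactly when $\phi_{je}(\p)=\p$. The right polygon encloses $q_e$ exactly when $\phi_{je}(\q)=\q$. Let $E_j$ be their union with the stem $\{0\}\times[-3,0]$.

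Identify $\pi_1(E_j,0)$ and $\pi_1(\R^2\setminus\{p_e,q_e\},0)$ with $\F$, letting $\p$ and $\q$ be the counterclockwise loops in the closed left and right half-planes. Then
\begin{equation}
\label{eq:induce}
\text{the inclusion }E_j\subset\R^2\setminus\{p_e,q_e\}\text{ induces }\phi_{je}.
\end{equation}
Let $\Pi=\R\times[-1,\infty)$, and let $\Omega_j$ be a regular neighborhood of $\Pi\cup E_j$ that misses the marked points. Thus $\pi_1(\Omega_j,0)=\pi_1(E_j,0)$. Fix a rational $\delta\in(0,1/10)$ such that $(\Pi\cup E_j)^\delta\subseteq\Omega_j$ for all $j$, and such that the marked points are more than $4\delta$ from each other and from every $E_j$.

\paragraph{Initial and unsafe sets.}
Let $R$ be a large integer. The symbols $O(\cdot)$ and $o(1)$ refer to $R\to\infty$ with the pattern fixed. All implied bounds are computable, so a sufficient $R$ is computable. Put
\[
T=R^4+\frac{1}{4R^2},\qquad 2H=R^4-\frac{1}{4R^2},\qquad z_e=e\lfloor R^{5/2}\rfloor,\qquad w^*=(0,R/2).
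\]
These satisfy $T^2=4H^2+R^2$ and $T-2H=\frac12R^{-2}$. With $P_e=w^*+\{p_e,q_e\}$, define
\[
X_0=\{(a,-H):a\in\R^2,\ |a|\leq R\},\qquad X_u=\bigcup_{e=1}^N P_e\times[z_e-1,z_e+1].
\]
Plans are indexed by $a$, and $C=\{|a|=R\}$ is the rim.

\paragraph{Target.}
For $j=1,\ldots,s$, let
\[
a_j=\big(-10j,\sqrt{R^2-100j^2}\big)\in C,\qquad b_j=2w^*-a_j=(10j,o(1)).
\]
Let $\tau_j$ be the polygonal arc with vertices $0$, $(j/R)a_j$, $(10j,j)$, $b_j$. It runs up, right and down. The arcs are nested: for $i<j$, the set $\tau_i\setminus\{0\}$ lies strictly to the right of the line $\R a_j$, below the second edge of $\tau_j$, and to the left of its third edge.

Put $G_j=\tau_j\cup(b_j+2E_j)$, and let $D_j$ be $G_j$ with its two loops filled in. Different $D_j$ meet only at $0$, so $D=\bigcup_jD_j$ is contractible. By construction,
\begin{equation}
\label{eq:mid}
\tfrac12(a_j+\tau_j)\subset w^*+\Pi,\qquad \tfrac12(a_j+b_j+2E_j)=w^*+E_j.
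\end{equation}
Let $Y$ be the graph of the function $h:D\to\R$ given by
\[
h(b)=-H+\sqrt{T^2-|b-a_j|^2+\dist(b,G_j)},\qquad b\in D_j.
\]
The formulas agree at $0$, where $h(0)=H$. So $h$ is continuous, and $h=H+O(R^{-3})$. The terminal set will be a thin neighborhood of $Y$.

For $a\in C$ and $b\in D_j$, the equality $|a|=|a_j|$ gives
\begin{equation}
\label{eq:Delta}
\Delta(a,b):=|(b,h(b))-(a,-H)|^2-T^2=2\inp{a_j-a}{b}+\dist(b,G_j).
\end{equation}
The rim point $a_*=(-\sqrt R,\sqrt{R^2-R})$ satisfies
\begin{equation}
\label{eq:anchor}
\Delta(a_*,b)>0\qquad\forall b\in D\setminus\{0\}.
\end{equation}
Indeed, $\inp{a_j-a_*}{a_j}=\frac12|a_j-a_*|^2>0$, which handles the vertex $(j/R)a_j$. The other nonzero vertices of $D_j$ are $O(1)$ and have first coordinate at least $8$, while $a_j-a_*=(\sqrt R-10j,O(1))$. The linear function $\inp{a_j-a_*}{\cdot}$ is thus positive on $D_j\setminus\{0\}$.

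\subsection{From Plans to Solutions}

\begin{lem}
\label{lem:no}
One can compute a rational $\eps\in(0,\delta/2)$ with the following property. If some plan on $X_0$ avoids $X_u$ and ends in $Y^{4\eps}$, then \eqref{eq:ordered} is solvable.
\end{lem}
\begin{proof}
We choose small rationals $\rho$, $\kappa$ and $\eps$, in this order and independently of the plan. Given $\kappa$, one can compute $\eps$ and a retraction $Y^{4\eps}\to Y$ that moves points by at most $\kappa/(3T)$. To do so, project to the plane, retract a thin regular neighborhood onto $D$, and lift by $h$. Retracting the endpoints $\gamma_a(T)$ for $a\in C$ gives points $(b(a),h(b(a)))$, where $b:C\to D$ is continuous and
\begin{equation}
\label{eq:kappa}
\big|\,|\gamma_a(T)-\gamma_a(0)|^2-T^2-\Delta(a,b(a))\big|\leq\kappa.
\end{equation}
The speed limit then implies $\Delta(a,b(a))\leq\kappa$.

\emph{Step 1: the endpoint enters $D_j$ only when $a$ is near $a_j$.}
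Let $I_j=\{a\in C:|a-a_j|<\rho\}$ and $c_j=(\rho/R)a_j$. The set $O_j=D_j\setminus[0,c_j]$ is open in $D$, with boundary $\{c_j\}$. For $a\in C\setminus I_j$, equation \eqref{eq:Delta} gives
\[
\Delta(a,c_j)=(\rho/R)\,|a-a_j|^2\geq\rho^3/R.
\]
Take $\kappa$ smaller than $\rho^3/R$ and smaller than the minimum of $\Delta(a_*,\cdot)$ on each $\overline{O_j}$. This minimum is positive by \eqref{eq:anchor}. On the connected arc $C\setminus I_j$, which contains $a_*$, the map $b$ misses $c_j$ and satisfies $b(a_*)\notin O_j$. It therefore misses $O_j$ on the whole arc. For each $a\in C$, it follows that
\begin{equation}
\label{eq:cases}
|b(a)|\leq\rho,\qquad\text{or}\qquad a\in I_j\text{ and }b(a)\in O_j\text{ for some }j.
\end{equation}
In the second case, \eqref{eq:Delta} gives $\dist(b(a),G_j)\leq\kappa+4R\rho$. In both cases it gives $\Delta(a,b(a))\geq-4R\rho$.

\emph{Step 2: the loop of midpoints spells the equations.}
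Let $w(a)=\frac12(a+b(a))$. For small $\rho$ and $\kappa$, Step 1 and \eqref{eq:mid} show that $w-w^*$ maps $\overline{I_j}$ into $(\Pi\cup E_j)^\delta$, with both ends in the convex set $\Pi$. This path defines an element $g_j\in\pi_1(\Omega_j,0)=\F$ that does not depend on $e$.

Outside the arcs $I_j$, the point $w(a)$ is within $\rho$ of $a/2$. Traverse $C$ counterclockwise from $(0,R)$. The arcs $I_1,\ldots,I_s$ occur in this order, and $w-w^*$ stays in $\Pi$ before and between them. The remaining path goes once counterclockwise around both rectangles, and so represents $\p\q$. By \eqref{eq:induce}, the class of $w$ in $\R^2\setminus P_e$ is
\begin{equation}
\label{eq:class}
\phi_{1e}(g_1)\cdots\phi_{se}(g_s)\,\p\q.
\end{equation}
The loop $w$ stays at distance at least $3\delta$ from $P_e$.

\emph{Step 3: the plan contracts this loop.}
Let $t_e=H+z_e$. Every trajectory of the plan starts at height $-H$ and ends above $H-\frac12$. By the speed limit, its height at time $t_e$ lies between $z_e-\frac12-(T-2H)\geq z_e-1$ and $z_e$. Since the plan avoids $X_u$, the horizontal position $\mu_e(a)$ at time $t_e$ maps the entire disc continuously into $\R^2\setminus P_e$. Hence $\mu_e|_C$ is null-homotopic there.

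Let $\gamma$ be a $1$-Lipschitz curve on $[0,T]$ from $x$ to $x'$, and let $\theta=t/T$. Then
\begin{align*}
|\gamma(t)-(1-\theta)x-\theta x'|^2&=(1-\theta)|\gamma(t)-x|^2+\theta|\gamma(t)-x'|^2-\theta(1-\theta)|x'-x|^2\\
&\leq\theta(1-\theta)\,(T^2-|x'-x|^2).
\end{align*}
For trajectories from the rim, the last bracket is at most $\kappa+4R\rho$ by \eqref{eq:kappa} and Step 1. Also $|t_e/T-\frac12|\cdot|a-b(a)|=O(R^{-1/2})$. So $|\mu_e-w|\leq\delta$ on $C$ when $R$ is large and $\rho,\kappa$ are small. The two loops are then homotopic in $\R^2\setminus P_e$, and \eqref{eq:class} is trivial for every $e$.
\end{proof}

\subsection{From Solutions to Plans}

\begin{lem}
\label{lem:yes}
Every point of $X_0$ has a trajectory that ends in $Y$ and stays at distance at least $\delta$ from $X_u$. If \eqref{eq:ordered} is solvable, there is a plan on $X_0$ that ends in $Y^\eps$ and stays at distance at least $\delta-\eps$ from $X_u$.
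\end{lem}
\begin{proof}
Consider polygonal paths with vertices
\[
(a,-H)\in X_0,\quad (w_1,z_1),\ \ldots,\ (w_N,z_N),\quad y\in Y,
\]
traversed at constant speed in time $T$. Call a path \emph{good} if its length is at most $T$ and $\dist(w_e,P_e)\geq2\delta$ for all $e$. Each edge of a good path rises by at least $\lfloor R^{5/2}\rfloor$, and its length exceeds its rise by $O(R^{-2})$. The edges therefore make angles $o(1)$ with the vertical, and a good path stays at distance at least $\delta$ from $X_u$.

Let $V$ be the disc of radius $10$ about $w^*$. An edge with rise $l$ and horizontal displacement $d$ has length at most $l+d^2/(2l)$. Hence every path with $a=w^*$ and $w_1,\ldots,w_N\in V$ has length at most
\begin{equation}
\label{eq:slack}
2H+O(R^{-5/2})+\frac{(R/2+O(1))^2}{2H(1-o(1))}=2H+\big(\tfrac14+o(1)\big)R^{-2}<T.
\end{equation}

Given any $g_1,\ldots,g_s\in\F$, define a loop $\theta\mapsto(a(\theta),b(\theta))$ as follows. The point $a$ runs counterclockwise around $C$ with $b=0$, and pauses at each $a_j$. During the pause, $b$ runs along $\tau_j$, traces $g_j$ in $b_j+2E_j$, and returns. By \eqref{eq:Delta}, the segment from $(a,-H)$ to $y=(b,h(b))$ always has length exactly $T$. It crosses height $z_e$ at a point $w_e=\frac12(a+b)+O(R^{-1/2})$. By \eqref{eq:mid} these segments are good, and the loop $w_e$ has the class \eqref{eq:class}.

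Now keep $y$ fixed, move $a$ linearly to $w^*$, and move each $w_e$ linearly to its nearest point in $V$. Length is convex in the vertices, so it remains at most $T$ by \eqref{eq:slack}. The points $w_e$ move only outside the interior of $V$, far from $P_e$. All paths in this deformation are therefore good. Their initial points cover $X_0$, which proves the first claim.

Suppose that $(g_j)$ solves \eqref{eq:ordered}. Each deformed loop $w_e$ is then null-homotopic in $V$ with the open $2\delta$-discs about $P_e$ removed. The loop $y$ is null-homotopic in the contractible set $Y$. Carry out these $N+1$ null-homotopies simultaneously, with $a=w^*$. The paths remain good by \eqref{eq:slack}, however complicated the homotopies are.

This gives a continuous family of good paths over the unit disc. In polar coordinates, the horizontal position of the initial point is
\[
w^*+\max\{0,2r-1\}\,(a(\theta)-w^*).
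\]
Replace the radial factor and the angle of $a(\theta)$ by strictly increasing approximations with the same end values. The result is a homeomorphism onto $\{|a|\leq R\}$ within $\eps$ of the displayed map. Translating each path horizontally by the difference of the two maps yields the plan.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robot}]
Apply the construction to the system \eqref{eq:ordered} from Lemma \ref{lem:group}, and take $\eps$ from Lemma \ref{lem:no}. Compute a finite union $X_T$ of rational cubes with $Y^{2\eps}\subseteq X_T\subseteq Y^{3\eps}$. Lemma \ref{lem:yes} gives $Q_\infty\geq\eps$ and (a). Lemma \ref{lem:no} gives (b).
\end{proof}

\begin{remark}
The difficulty in these instances comes from the deadline. With more time, a plan could first gather $X_0$ into one point and then follow a single safe path.
\end{remark}

\section{Controllers with Several Modes}
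\label{sec:modes}

This section proves that Problem \ref{prob:main} is unsolvable for $k\geq2$ and $m=2k-2$, which completes Theorem \ref{thm:threshold}.

\subsection{Selections}

Let $B\subset\R^d$ and $\Rel\subset B\times[0,k+1]$ be compact rational polyhedra. A \emph{$k$-selection} is a closed cover $A_1,\ldots,A_k$ of $B$ with continuous functions $y_i:A_i\to\R$ whose graphs lie in $\Rel$. An \emph{$\eta$-approximate} selection uses an open cover instead, and its graphs lie within $2\eta$ of $\Rel$ in the maximum norm.

\begin{lem}
\label{lem:realize}
For rational $\eta>0$, one can compute an instance for the point robot in $\R^{d+1}$, with $\dim X_0=\dim B$, as follows. If $\Rel$ has a $k$-selection, then $Q_k\geq\eta$. If $Q_k>0$, then $\Rel$ has an $\eta$-approximate $k$-selection.
\end{lem}
\begin{proof}
Let $T=k+1$, $\Lambda=(T+\eta)/\eta$, $X_0=\Lambda B\times\{0\}$ and $X_u=\varnothing$. Let $X_T$ be the $\eta$-neighborhood, in the maximum norm, of $\{(\Lambda x,y):(x,y)\in\Rel\}$. Moving straight from $(\Lambda x,0)$ to $(\Lambda x,y_i(x))$ proves the first claim. Conversely, let $y_i(x)$ be the last coordinate of the endpoint of the $i$th plan. Then $(x,y_i(x))$ is within $\max\{(T+\eta)/\Lambda,\eta\}=\eta$ of $\Rel$. Extend each $y_i$ continuously to a small open neighborhood of $A_i$.
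\end{proof}

Let $F=\{0,\ldots,k+1\}$, and let $\Gamma$ be the $(k-1)$-skeleton of the simplex with vertex set $F$. It is homotopy equivalent to a wedge of $k+1$ spheres $S^{k-1}$. Define $\chi:\Gamma\to F^{*k}$ linearly on the barycentric subdivision, by sending the barycenter of a simplex with $i$ vertices to its least vertex in the $i$th copy of $F$. If $\chi(\xi)=\sum_i\lambda_iy_i$, the barycentric coordinates of $\xi$ satisfy $\xi_{y_i}\geq\lambda_i/i$. Hence
\begin{equation}
\label{eq:chi}
\lambda_i\geq1/k\quad\Longrightarrow\quad \xi_{y_i}\geq1/k^2.
\end{equation}

Consider complexes $A\subseteq W$ with $\dim W\leq 2k-2$ and $\dim A\leq2k-3$, and a simplicial map $\varphi:A\to\Gamma$. Form $B$ by gluing the cylinder $A\times[0,1]$ to $W$ along $A\times\{1\}$. Triangulate $B$, embed it with rational vertices in $\R^{4k-3}$, and put
\begin{equation}
\label{eq:rel}
\Rel=(W\times F)\ \cup\ \{((x,t),y)\in (A\times[0,1])\times F:\ \varphi(x)_y\geq1/k^2\}.
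\end{equation}

\begin{lem}
\label{lem:select}
If $\varphi$ extends to $W$, then \eqref{eq:rel} has a $k$-selection. For a computable $\eta>0$, an $\eta$-approximate $k$-selection implies that $\varphi$ extends to $W$.
\end{lem}
\begin{proof}
An extension gives $\bar\varphi:B\to\Gamma$ with $\bar\varphi(x,t)=\varphi(x)$ on the cylinder. Write $\chi\circ\bar\varphi=\sum_i\lambda_iy_i$. By \eqref{eq:chi}, the functions $y_i$ on the sets $\{\lambda_i\geq1/k\}$ form a $k$-selection.

Conversely, for small $\eta$, the functions of an approximate selection round to locally constant functions $\hat y_i$ with values in $F$. They satisfy $\varphi(x)_{\hat y_i(x,0)}>0$ on $A\times\{0\}$. Take a subordinate partition of unity $(\lambda_i)$, and let $\bar\varphi$ be the convex combination of the vertices $\hat y_i$ with weights $\lambda_i$. At most $k$ vertices occur, so $\bar\varphi$ maps $B$ into $\Gamma$. The point $\bar\varphi(x,0)$ lies in the smallest simplex containing $\varphi(x)$. Thus $\varphi\simeq\bar\varphi|_{A\times\{0\}}\simeq\bar\varphi|_{A\times\{1\}}$, and $\varphi$ extends by the homotopy extension property.
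\end{proof}

\subsection{Three or More Modes}

Let $k\geq3$, and take $l=k-1$ in Theorem \ref{thm:cadek}. The space $Z$ is a homotopy retract of $\Gamma$. After composing with a fixed map $Z\to\Gamma$ and subdividing, it follows that extendability of simplicial maps $\varphi:A\to\Gamma$ to complexes $W$ of dimension $2k-2$ is undecidable. Removing the open $(2k-2)$-simplices of $A$ from both $A$ and $W$ does not affect extendability. Lemmas \ref{lem:realize} and \ref{lem:select} now give an instance with $Q_k\geq\eta$ if $\varphi$ extends, and $Q_k=0$ otherwise. \qed

\subsection{Two Modes}

For $k=2$, the complex $\Gamma$ is the complete graph on $\{0,1,2,3\}$. Regard $\F$ as the free factor of $\pi_1(\Gamma,1)$ generated by the loops $\p=(1,2,0,1)$ and $\q=(1,2,3,1)$. Identifying the vertices $2$ and $3$ gives a simplicial map $\pi_\alpha$ from $\Gamma$ onto the boundary of a triangle. Identifying $0$ and $1$ gives a second such map $\pi_\beta$. The resulting winding numbers extend $\alpha$ and $\beta$ to $\pi_1(\Gamma,1)$. Sending a third free generator $\mathsf r$ to $\p^{\alpha(\mathsf r)}\q^{\beta(\mathsf r)}$ defines a retraction $\pi_1(\Gamma,1)\to\F$ that preserves $\alpha$ and $\beta$.

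Given a group system \eqref{eq:system}, build $W$ from a wedge of circles $\ell_j$, one for each unknown. Attach a $2$-cell along each required commutator. For each linear constraint, attach a $2$-cell along $\prod_j\ell_j^{c_j}$ and mark a closed polyhedral disc in its interior. Let $A=\ell_1$, and let $\varphi$ represent $(\p\q)^{-1}$. Enlarge \eqref{eq:rel} so that the fiber over a marked disc is $F_\alpha=F\cup[2,3]$ for a constraint on $\alpha$, and $F_\beta=F\cup[0,1]$ for a constraint on $\beta$.

A solution of the system defines a map $\bar\varphi$ into $\Gamma$ on $B$ minus the open marked discs, equal to $\varphi$ on the cylinder. On the boundary of a disc for $\alpha$, the loop $\pi_\alpha\circ\bar\varphi$ is null-homotopic. Identifying $2$ and $3$ preserves the order of vertices. It therefore commutes with the construction of $\chi$ on every edge except $\{2,3\}$, where the two composites differ by a backtrack. Collapsing $[2,3]$ is a homotopy equivalence from $F_\alpha$ to three points, so $\chi\circ\bar\varphi$ extends over the disc as a map into $F_\alpha^{*2}$. The same holds for $\beta$. As in Lemma \ref{lem:select}, we obtain a $2$-selection.

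Conversely, enlarge each marked disc slightly inside its cell, and take $\eta$ small compared with this enlargement. Given an $\eta$-approximate $2$-selection, the rounding in Lemma \ref{lem:select} defines $\bar\varphi$ outside the open enlarged discs, with $\bar\varphi|_{\ell_1}\simeq\varphi$. Over an enlarged disc for $\alpha$, round instead to the three components of $F_\alpha$. This extends $\pi_\alpha\circ\bar\varphi$ over that disc, and likewise for $\beta$. The classes of the loops $\bar\varphi|_{\ell_j}$ thus satisfy \eqref{eq:system} in $\pi_1(\Gamma,1)$. After a common conjugation, the first is $(\p\q)^{-1}$. Retracting to $\F$ solves the system.

Lemma \ref{lem:realize} gives an instance with $Q_2\geq\eta$ if the system is solvable, and $Q_2=0$ otherwise. Lemma \ref{lem:group} completes the proof of Theorem \ref{thm:threshold}. \qed

\section{Extensions}
\label{sec:ext}

The plans of Lemma \ref{lem:yes} remember their initial condition. Storing it in two more states turns them into static feedback laws. Given an instance from Theorem \ref{thm:robot}, let $S=[-R-T-1,R+T+1]^2$. The \emph{lifted instance} for the point robot in $\R^5$ is
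\[
X_0'=\{(a,-H,a):|a|\leq R\},\qquad X_u'=X_u\times S,\qquad X_T'=X_T\times S,
\]
with a ball $X\subset\R^5$ as in A3. A plan for the lifted instance projects to a plan for the original one. So $Q_1=0$ for the lifted instance when the Diophantine equation is unsolvable.

\subsection{Polynomial Feedback}

\begin{cor}
\label{cor:poly}
For the point robot in $\R^5$, no algorithm can distinguish the following cases:
\begin{enumerate}
\item[(a)] Some time-invariant polynomial feedback $u=\psi(x)$, with $|\psi|\leq1$ on $X$, has clearance at least $\eps/2$.
\item[(b)] Every plan on the initial set has clearance $0$.
\end{enumerate}
No computable function of the instance and $\eps$ bounds the least degree of $\psi$ in case (a).
\end{cor}
\begin{proof}
Suppose the equation is solvable. Let $\psi^0(z,a)$ be the velocity at height $z$ of the trajectory from $a$ in Lemma \ref{lem:yes}. It is continuous in $a$ and piecewise constant in $z$, with jumps only at the heights $z_e$. It satisfies $|\psi^0|\leq1$ and $\psi^0_3\geq\frac12$. Extend it to all $(z,a)$ with these properties. On any box, there are polynomial maps $\psi^1$ with $|\psi^1|\leq1$ and $\psi^1_3\geq\frac13$ that approximate $\psi^0$ arbitrarily well in $L^1(dz)$, uniformly in $a$.

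Use the feedback $\psi=(\psi^1(x_3,x_4,x_5),0,0)$. As functions of height, elapsed time and horizontal displacement are $\int dz/\psi^1_3$ and $\int(\psi^1_1,\psi^1_2)\,dz/\psi^1_3$. The closed-loop trajectories therefore approximate the plan uniformly, which gives (a). An unsolvable equation gives (b).

Feedback laws of bounded degree with $|\psi|\leq1$ on $X$ form a compact semialgebraic set of coefficient vectors. The clearance is a computable function on this set with a computable Lipschitz constant, so its maximum is computable. A computable degree bound would thus distinguish (a) from (b).
\end{proof}

\subsection{Control Barrier Functions}

Call $v\in C^1([0,T]\times\R^5)$ a \emph{control barrier function} for the lifted instance if
\begin{subequations}
\label{eq:cbf}
\begin{align}
&v(0,x)>0 && \forall x\in X_0',\\
&v(t,x)<0 && \forall (t,x)\in([0,T]\times X_u')\cup(\{T\}\times(X\setminus\operatorname{int}X_T')),\label{eq:cbf_bad}\\
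&\partial_tv+|\nabla_xv|>0 && \forall (t,x)\in[0,T]\times X\text{ with }v(t,x)=0.\label{eq:cbf_lie}
\end{align}
\end{subequations}

\begin{cor}
Feasibility of \eqref{eq:cbf} is undecidable.
\end{cor}
\begin{proof}
Given $v$, a partition of unity and \eqref{eq:cbf_lie} produce a smooth feedback of norm at most $1$ with $\dot v>0$ on the zero set of $v$. Then $v$ stays positive along the trajectories from $X_0'$, so $Q_1>0$ and the equation is solvable.

Conversely, take $\psi$ from Corollary \ref{cor:poly}, cut it off smoothly outside $X$, and let $\Psi_t$ be its flow. The function $v(t,x)=\kappa(1+t)-\dist(\Psi_{-t}(x),X_0')^2$ is $C^1$ because $X_0'$ is convex. Its derivative along $\psi$ is $\kappa>0$. The distance term is positive on the compact set in \eqref{eq:cbf_bad}, so \eqref{eq:cbf} holds for small $\kappa$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The distance to an unsafe set can be bounded to any accuracy for a given closed loop, but its maximum over continuous controllers is not computable, even for a point robot in $\R^3$. For initial sets of dimension $m\geq2$, computability returns exactly at $\lceil(m+3)/2\rceil$ modes, and $m+1$ modes recover the pointwise optimal value. No claim is made about the efficiency of the algorithm. Open cases include the point robot in the plane, convex terminal sets in $\R^3$, and static feedback in dimensions three and four.

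\appendix

\section{Proof of Lemma \ref{lem:carried}}
\label{app:carried}

No carried map exists if some $L_\sigma$ is empty, so assume that all are nonempty. Each $Z_\sigma=L_\sigma^{*k}$ is then $(k-2)$-connected. If $m\leq k-1$, a carried map can be built one skeleton at a time. This proves (a), and also (b) for $k=2$. If $k=1$ and $m\leq1$, a carried map exists exactly when one can pick a vertex of $L_v$ for each vertex $v$ of $K$, so that the picks at the ends of each edge $\sigma$ lie in one component of $L_\sigma$. This is a finite check.

Now let $k\geq3$ and $m\leq2k-3$. Write $\Sigma$ for the unreduced suspension. We claim that a carried map exists if and only if there is a continuous map
\begin{equation}
\label{eq:susp}
\Sigma K\to\Sigma (L^{*k})\quad\text{that fixes both poles and sends each }\Sigma\sigma\text{ into }\Sigma Z_\sigma.
\end{equation}
Suspending a carried map gives \eqref{eq:susp}. For the converse, let $\mathcal P_\sigma$ be the space of paths from the south pole to the north pole of $\Sigma Z_\sigma$. It contains $Z_\sigma$ as the set of meridians. By the Freudenthal suspension theorem \cite{hatcher}, the pair $(\mathcal P_\sigma,Z_\sigma)$ is $(2k-3)$-connected.

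A map \eqref{eq:susp} is the same as a map on $K$ that sends each $\sigma$ into $\mathcal P_\sigma$. Suppose it already sends every simplex $\tau$ of dimension less than $i$ into $Z_\tau$. On each $i$-simplex $\sigma$, deform it within $\mathcal P_\sigma$ and relative to $\partial\sigma$ into $Z_\sigma$. This is possible because $i\leq2k-3$. Extend the deformation over the larger simplices $\sigma'$ in order of dimension, using a retraction of $\sigma'\times[0,1]$ onto $(\sigma'\times\{0\})\cup(\partial\sigma'\times[0,1])$. The extension takes values in $\mathcal P_{\sigma'}$. Induction on $i$ proves the claim.

Theorem 1.1 of \cite{filakovsky} concerns diagrams $\mathcal A\subseteq\mathcal X$ and $\mathcal Y$ of finite simplicial sets over a finite category. It assumes that $(\mathcal X,\mathcal A)$ is cellular, that all spaces of $\mathcal Y$ are $c$-connected with $c\geq1$, and that all spaces of $\mathcal X$ have dimension at most $2c$. It provides an algorithm that computes the set of homotopy classes of diagram maps $\mathcal X\to\mathcal Y$ extending a given map on $\mathcal A$. In particular, it decides whether an extension exists between the geometric realizations.

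Apply this over the face poset of $K$, with $\mathcal X(\sigma)=\Sigma\sigma$, $\mathcal Y(\sigma)=\Sigma Z_\sigma$, and $\mathcal A(\sigma)$ equal to the two poles. A simplex outside $\mathcal A$ meets $K$ in a simplex $\tau$, and it belongs to $\mathcal X(\sigma)$ exactly when $\sigma\supseteq\tau$. The pair is therefore cellular by \cite[Proposition 3.6]{filakovsky}. The spaces $\Sigma Z_\sigma$ are $(k-1)$-connected, and $\dim\Sigma\sigma\leq m+1\leq2(k-1)$. The algorithm thus decides \eqref{eq:susp}. \qed

\end{document}
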